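\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Defn}[theorem]{Definition}
\newtheorem{Prob}[theorem]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Non-stabilizable control systems with stabilizable powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A control system $\Sigma$ is a quotient of the system $\Sigma^N$ formed by $N$ uncoupled copies of itself. We ask whether local stabilizability by continuous static feedback passes to this quotient, and show that it need not. For every $N\ge2$ we construct a polynomial control-affine system of which $j$ copies can be stabilized if and only if $j\ge N$. Its control vector fields may be taken to be bracket generating. We then explain the effect for semi-active systems. These are analytic control-affine extensions of a system with stabilizable linearization and independent inputs, whose fibres carry an energy that no input can increase. For this class we give a necessary and sufficient condition for stabilizability, and prove that a system with $n$ states is a quotient of some stabilizable system if and only if its $n$th power is stabilizable.
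\end{abstract}

\section{Introduction}
Many methods of feedback design replace a control system by a smaller one and transfer conclusions between the two. The quotients of Tabuada and Pappas \cite{TP} give a common description of these reductions: a quotient is the image of a system under a submersion that carries trajectories to trajectories. It is therefore useful to know when stabilizability lifts from a quotient to the original system, and when it descends in the other direction.

For linear systems the matter was settled by Pappas and Lafferriere \cite{PL}. For non-linear systems, Chingozha, Nyandoro and van Wyk \cite{CNW} approach lifting by means of a flat Ehresmann connection and a function $V$ whose differential annihilates the horizontal bundle. They leave descent for future work. The simplest quotient with a flat connection is the projection of $N$ uncoupled copies of a system onto one of them, and here the question of descent takes a concrete form. Can several identical systems, which do not interact, be stabilized together when none can be stabilized alone?

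It is known that descent fails for general quotients. Coron and Praly \cite{CP} showed that $\dot x=f(x,y)$, $\dot y=v$ can be stabilizable when $\dot x=f(x,u)$ is not. There the extra state is a freely driven integrator, which serves as a memory. In a power there is no spare subsystem, since every copy has the same defect and must itself be brought to rest. The available obstructions are the conditions of Brockett \cite{Br} and Coron \cite{Co90}, the latter of which has a form in stable homotopy, and their recent extensions \cite{KK,Kv,CJ,JSJ}. These are necessary conditions and do not produce a feedback for a power. The damping method of Jurdjevic and Quinn \cite{JQ} does produce feedbacks, and Coron \cite{Co94} extended it by perturbing a non-vanishing closed loop generically. The remaining difficulty in that approach is to remove the equilibria. We know of no earlier treatment of local stabilizability of powers. In topology there is an analogous effect, in that the square of a non-Euclidean open manifold can be Euclidean \cite{Mc}.

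We answer the question affirmatively, and show that the number of copies needed can be any integer $N\ge2$. We work in a class of analytic systems, called semi-active below, which is suggested by the setting of \cite{CNW}. The function $V$ is constant along the control vector fields, but flatness is dropped and $V$ is only required not to increase. In this class we prove that detectability and one homotopy condition are together necessary and sufficient for stabilizability. We deduce that every failure of descent onto a semi-active system is already exhibited by a power of that system. The reason is that the amounts of memory required by the copies do not add up: if $k$ extra integrators make one copy stabilizable, then $k+1$ copies need none.

Section~\ref{s:pre} collects the background from control theory and topology. Section~\ref{s:prob} states the problem and introduces the invariant that solves it. The results are in Section~\ref{s:main} and their proofs in Section~\ref{s:proof}. Section~\ref{s:conc} lists what remains open.

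\section{Maths preliminaries}\label{s:pre}

\subsection{Control theory}
Everything is local at the origin. A control system is an equation $\dot x=F(x,u)$, $x\in\R^n$, $u\in\R^m$, with $F$ smooth and $F(0,0)=0$. In a product of systems each factor keeps its own state and input. We write $\Sigma^N$ for the product of $N$ copies of $\Sigma$, and $I$ for the scalar integrator $\dot w=v$.

\begin{Defn}
A \textbf{stabilizer} is a continuous feedback $\alpha$ with $\alpha(0)=0$ for which the origin is a locally asymptotically stable equilibrium of $\dot x=F(x,\alpha(x))$. Stability and attraction are required of all solutions. A system with a stabilizer is \textbf{stabilizable}.
\end{Defn}

An asymptotically stable equilibrium of a continuous vector field has a smooth strict Lyapunov function \cite{Ku}. Hence attraction is locally uniform, and some neighbourhood of the equilibrium contains no other solution defined on $(-\infty,0]$. The equilibrium is an isolated zero of local degree $(-1)^n$ \cite[\S52]{KZ}.

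\begin{Defn}[\cite{TP}]
The system $\dot x=F(x,u)$ is a \textbf{quotient} of $\dot{\hat x}=\hat F(\hat x,\hat u)$ if there is an origin-preserving submersion $(\hat x,\hat u)\mapsto(\phi(\hat x),\psi(\hat x,\hat u))$ such that
\[
T\phi\,\hat F(\hat x,\hat u)=F(\phi(\hat x),\psi(\hat x,\hat u)).
\]
The \textbf{fibre dimension} is $\dim\hat x-\dim x$, which we allow to be zero.
\end{Defn}

\begin{lemma}\label{l:dyn}
$\Sigma$ is a quotient, with fibre dimension $k$, of a stabilizable system if and only if $\Sigma\times I^k$ is stabilizable.
\end{lemma}
\begin{proof}
$\Sigma$ is a quotient of $\Sigma\times I^k$. Conversely, let $\hat\alpha$ stabilize $\hat F$, and take coordinates $\hat x=(x,w)$ in which $\phi$ is the projection. Put $u=\psi(\hat x,\hat\alpha(\hat x))$ and let $v$ be the $w$-component of $\hat F(\hat x,\hat\alpha(\hat x))$. This gives $\Sigma\times I^k$ the same closed loop.
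\end{proof}

\subsection{Homotopy theory}
We write $CX$ for the cone, $X*Y$ for the join and $X\wedge Y$ for the smash product, so that $S^k\wedge X$ is the $k$-fold suspension. A pair $(X,X_0)$ \textbf{retracts} if $X_0$ is a retract of $X$. We use the following facts about CW complexes. The first three are standard \cite{Ha,Sp}.

\begin{enumerate}
\item[(H1)] If the subcomplex $X_0$ is a $q$-sphere, then $(X,X_0)$ retracts if and only if some map $X\to S^q$ restricts to a homotopy equivalence on $X_0$. This is the homotopy extension property.
\item[(H2)] For finite complexes $CX\times CY\cong C(X*Y)$. For based complexes there is a natural homotopy equivalence $X*Y\to S^1\wedge X\wedge Y$.
\item[(H3)] (Freudenthal) For $q\ge2$ and $\dim X\le2q-1$, suspension $[X,S^q]\to[S^1\wedge X,S^{q+1}]$ is onto.
\item[(H4)] (Snaith \cite{Sn}) For $l\ge1$ the loop space $\Omega^lS^{l+2}$ is stably equivalent to $\bigvee_{r\ge1}D_{l,r}$. Here $D_{l,r}$ is the Thom space of twice the rank $r$ permutation bundle over the space of $r$-element subsets of $\R^l$. In particular $D_{l,r}$ is $(2r-1)$-connected, $D_{l,1}\simeq S^2$ and $D_{l,2}\simeq S^2\wedge(\R P^{l+1}/\R P^1)$.
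\end{enumerate}

\section{Problem statement}\label{s:prob}

\begin{Prob}\label{prob}
Let $\Sigma$ be a control-affine system.
\begin{enumerate}
\item \textbf{If $\Sigma^N$ is stabilizable, must its quotient $\Sigma$ be stabilizable?}
\item \textbf{If $\Sigma$ is a quotient of some stabilizable system, must a power of $\Sigma$ be stabilizable?}
\end{enumerate}
\end{Prob}

We settle the first question in general and the second for the following class. The name is borrowed from vibration control, where a semi-active device regulates dissipation but supplies no energy.

\begin{Defn}\label{d:semi}
Consider an analytic system
\[
\Sigma:\quad \dot x=F(x,u)=f_0(x)+\sum_{i=1}^mu_if_i(x),\qquad x=(y,z)\in\R^p\times\R^{n-p},\quad m\ge1,
\]
with $f_0(0)=0$. It is \textbf{semi-active} if the following hold.
\begin{enumerate}
\item The variable $y$ obeys a system $\tilde\Sigma:\dot y=G(y,u)=g_0(y)+\sum u_ig_i(y)$. The vectors $g_1(0),\dots,g_m(0)$ are independent, and the linearization of $\tilde\Sigma$ at the origin is stabilizable.
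\item There is an analytic function $V\ge0$, vanishing exactly on $M_0=\{z=0\}$, such that $f_0V\le0$ and $f_1V=\dots=f_mV=0$.
\end{enumerate}
It is \textbf{detectable} if for every $x\notin M_0$ near the origin there is a polynomial input for which $V$ is not constant, near $t=0$, along the trajectory starting at $x$.
\end{Defn}

We allow $p=n$, so $I^k$ is semi-active and detectable with $V=0$. When $\tilde\Sigma=I^m$, the fields $f_1,\dots,f_m$ span the horizontal bundle $HM$ of a connection, and $f_iV=0$ is the condition $dV\in\mathbf{ann}(HM)$ of \cite{CNW}.

Since $V$ never increases, each field $F(\cdot,u)$ is tangent to $M_0$, and the restriction of $\Sigma$ to $M_0$ is $\tilde\Sigma$. Let $u_e(x)$ be the unique minimizer of $|F(x,u)|$ over $u$. It is analytic and $u_e(0)=0$. Define
\[
E=\{x:F(x,u_e(x))=0\},\qquad E_0=E\cap M_0 .
\]
Then
\begin{equation}\label{e:eq}
F(x,u)=0\iff x\in E\ \text{ and }\ u=u_e(x).
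\end{equation}
By the Hautus test $G$ is a submersion at the origin, so $G^{-1}(0)$ is a manifold of dimension $m$. As the $g_i(0)$ are independent, projection to $y$ embeds this manifold, with image $E_0$.

A \textbf{link} of $\Sigma$ is a compact polyhedral pair $(L,L_0)$, with $L_0\cong S^{m-1}$, such that the germ of $(E,E_0)$ at the origin is homeomorphic to the germ of $(CL,CL_0)$ at the vertex. The intersection of $(E,E_0)$ with any sufficiently small sphere is a link \cite{BV,Lo}.

A link retracts if and only if there is a continuous germ
\begin{equation}\label{e:r}
r:E\to E_0,\qquad r|_{E_0}=\mathrm{id},\qquad r^{-1}(0)=\{0\}.
\end{equation}
Indeed, the cone on a retraction is such a germ. Conversely, restrict $r$ to a small cross-section of the cone and project radially. So the property does not depend on the link chosen.

\begin{proposition}\label{p:prod}
A product of semi-active systems is semi-active. It is detectable if and only if every factor is, and the join of links of the factors is a link of the product.
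\end{proposition}
\begin{proof}
Take $V=\sum V_j$. Every term is non-increasing, so $V$ is constant along a trajectory exactly when every $V_j$ is, and a term that starts at zero stays zero. This gives the first two claims. The sets $E$ and $E_0$ are the products of those of the factors, so the last claim follows from (H2).
\end{proof}

\begin{Defn}
Choose a base point in $L_0$. The \textbf{suspension number} $\kappa(\Sigma)$ is the least $k\ge0$ for which $(S^k\wedge L,S^k\wedge L_0)$ retracts, and is $\infty$ if there is no such $k$.
\end{Defn}

A suspension of a retraction is a retraction. By (H1), (H2) and Proposition~\ref{p:prod},
\begin{equation}\label{e:kappa}
\kappa(\Sigma)\le k\iff\text{the link }(S^{k-1}*L,\,S^{k-1}*L_0)\text{ of }\Sigma\times I^k\text{ retracts}.
\end{equation}
In particular $\kappa(\Sigma)$ is independent of the choices made.

\section{Main result}\label{s:main}

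The first theorem decides when stabilizability lifts from $\tilde\Sigma$ to a semi-active system. No condition on curvature appears.

\begin{theorem}\label{t:lift}
A semi-active system $\Sigma$ is stabilizable if and only if it is detectable and $\kappa(\Sigma)=0$. In that case every stabilizer of $\tilde\Sigma$, regarded as a function on $M_0$, extends to a stabilizer of $\Sigma$.
\end{theorem}

The next theorem answers the second part of Problem~\ref{prob} for this class. The larger system in statement 1 is arbitrary.

\begin{theorem}\label{t:pow}
Let $\Sigma$ be semi-active, with $n$ states, $m$ inputs and suspension number $\kappa$. The following are equivalent.
\begin{enumerate}
\item $\Sigma$ is a quotient of a stabilizable system.
\item $\Sigma$ is detectable and $\kappa<\infty$.
\item $\Sigma^N$ is stabilizable for some $N\ge1$.
\item $\Sigma^n$ is stabilizable.
\end{enumerate}
Suppose they hold. Then $\kappa$ is the least possible fibre dimension in statement 1. There is an integer $\nu=\nu(\Sigma)$ such that $\Sigma^N$ is stabilizable exactly when $N\ge\nu$, and
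\begin{equation}\label{e:bounds}
1+\frac{\kappa}{m}\le\nu\le1+\kappa,\qquad \kappa\le\max(0,\,n-2m+1).
\end{equation}
If in addition $m\le2$ or $n<2m$, then $\Sigma$ itself is stabilizable.
\end{theorem}

The last theorem answers the first part of Problem~\ref{prob}. It also shows that the condition $m\le2$ above cannot be relaxed to $m\le3$.

\begin{theorem}\label{t:ex}
\leavevmode
\begin{enumerate}
\item Identify $\R^3$ with the imaginary quaternions, and let $y,u\in\R^3$ and $z=(s,q)\in\R\times\mathbb H$. The system
\begin{equation}\label{e:quat}
\dot y=u,\qquad\dot z=-\bigl|sy-q^2\,\mathbf i\,\bar q^{\,2}\bigr|^2z
\end{equation}
is not stabilizable, but its square has a $C^\infty$ stabilizer.
\item For every $N\ge2$ there is a non-negative quartic form $a$, in a number of variables depending on $N$, such that the system
\begin{equation}\label{e:flat}
\Sigma:\quad\dot y=u,\qquad\dot z=-a(y,z)\,z
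\end{equation}
has the following property: $\Sigma^j$ is not stabilizable for $1\le j<N$, and has a $C^\infty$ stabilizer for $j\ge N$.
\item The form $a$ in part 2 can be chosen so that the system
\begin{equation}\label{e:curved}
\Sigma_c:\quad\dot y=u,\qquad\dot z_i=-a(y,z)\,z_i+y_1^{\,i}u_2\quad(1\le i\le\dim z)
\end{equation}
has bracket generating control vector fields, and $\Sigma_c^j$ is stabilizable if and only if $j\ge N$.
\end{enumerate}
\end{theorem}

\section{Proof}\label{s:proof}
We first show that, for a detectable system, unwanted equilibria are the only obstacle to extending a stabilizer from $M_0$. Theorem~\ref{t:pow} then becomes a statement about joins. The examples are obtained by realizing maps into spheres as equilibrium sets.

\subsection{Removing motions without dissipation}
The idea of the first lemma, that a closed loop without zeros can be perturbed so that its inputs become generic, is due to Coron \cite{Co94}. We give a direct proof of the form we need.

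\begin{lemma}\label{l:pert}
Let $\dot x=F(x,u)$, $u\in\R^m$, be a smooth control-affine system on a manifold $O$, and let $a:O\to\R$ be smooth. Assume that for each initial point there is a polynomial input for which some derivative of $a(x(t))$, of order $\ge0$, is non-zero at $t=0$. Let $\alpha:O\to\R^m$ and $\varepsilon:O\to(0,\infty)$ be continuous, with $F(x,\alpha(x))\ne0$ everywhere.

Then there is a smooth $\beta$ with $|\beta-\alpha|<\varepsilon$ such that $a$ does not vanish identically along any solution of $\dot x=F(x,\beta(x))$ defined on all of $\R$.
\end{lemma}
\begin{proof}
Write $x(t;q,\omega)$ for the trajectory from $q$ with polynomial input $\omega$. Let $P_r(q,\omega)$ be the $r$th derivative of $a(x(t;q,\omega))$ at $t=0$. It is continuous in $q$ and polynomial in the coefficients of $\omega$. A non-zero polynomial is non-zero on a dense set. So for each $q$ we can arrange $P_r(q,\omega)\ne0$ with $\omega(0)$ as close as we wish to a given vector.

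\emph{Boxes.} Each point is the centre of a coordinate box $Q=\{(\tau,w):|\tau|\le1,\ |w|\le4\}$ on which the field $F(x,\alpha(x))$ satisfies $\dot\tau>|\dot w|$. Choose a locally finite sequence of such boxes $Q_i$ whose cores $\{|\tau|<1,\ |w|<1\}$ cover $O$. Decrease $\varepsilon$ so that $F(x,u)$ satisfies the same inequality whenever $x\in Q_i$ and $|u-\alpha(x)|<\varepsilon(x)$.

Let $\beta$ be smooth with $|\beta-\alpha|<\varepsilon$. Every solution defined on $\R$ meets the core of some $Q_i$, and hence meets the disc $\Delta_i=\{\tau=0,\ |w|\le2\}$. Every solution through $\Delta_i$ crosses $Q_i$ from $\tau=-1$ to $\tau=1$. Call $\beta$ \emph{good for $i$} if $a$ vanishes identically on none of these crossings. By Gronwall's inequality and compactness of $\Delta_i$, this property survives changes of $\beta$ that are uniformly small on $Q_i$.

\emph{One box.} We claim that $\beta$ can be made good for $i$ by an arbitrarily small change supported in $Q_i$. Fix a small $\eta>0$. Cover $\Delta_i$ by finitely many coordinate balls $B(q_l,\rho_l)$, with $q_l\in\Delta_i$ and $\rho_l<1/4$, for which there are $r_l$ and $\omega_l$ satisfying
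\[
P_{r_l}(q,\omega_l)\ne0\quad\text{and}\quad|\omega_l(0)-\beta(q)|<\eta\qquad\text{for all }q\in B(q_l,4\rho_l).
\]
Choose distinct numbers $c_l$ with $|c_l|<\rho_l/2$, and put $D_l=\{\tau=c_l\}\cap\bar B(q_l,2\rho_l)$. These compact discs are disjoint. Since $\dot\tau>|\dot w|$, a crossing through $\Delta_i\cap B(q_l,\rho_l)$ meets $D_l$.

The field $F(\cdot,\omega_l(0))$ is transverse to $D_l$. Hence the map $(t,q)\mapsto x(t;q,\omega_l)$, with $\tau(q)=c_l$, is a diffeomorphism from a neighbourhood of $\{0\}\times D_l$ onto a neighbourhood of $D_l$. Define a feedback there by
\[
\gamma_l(x(t;q,\omega_l))=\omega_l(t).
\]
Near $D_l$ we have $|\gamma_l-\beta|<\eta$. Using cut-off functions with disjoint supports, change $\beta$ by less than $\eta$ so that it equals $\gamma_l$ near each $D_l$. The new solution through $q\in D_l$ is $x(t;q,\omega_l)$ for small $|t|$, and $P_{r_l}(q,\omega_l)\neq0$. This proves the claim.

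\emph{All boxes.} Start from a smooth approximation of $\alpha$ and treat the boxes in order. At step $i$, make the change small enough to preserve $|\beta-\alpha|<\varepsilon$ and goodness for $1,\dots,i-1$. Each box is affected by finitely many steps, so the limit is smooth and good for every $i$.
\end{proof}

The second lemma is the invariance principle for a semidefinite function (compare \cite{IKO}), without uniqueness of solutions.

\begin{lemma}\label{l:las}
Let $X$ be a continuous vector field tangent to $M_0$. Let $V\ge0$ be continuous, vanish exactly on $M_0$, and be non-increasing along solutions. Assume that the origin is asymptotically stable for $X|_{M_0}$, and that some neighbourhood of it contains no solution defined on $\R$ along which $V$ is a positive constant. Then the origin is asymptotically stable for $X$.
\end{lemma}
\begin{proof}
Inside that neighbourhood choose a closed ball $B$ about the origin such that $B\cap M_0$ contains no non-zero solution defined on $(-\infty,0]$.

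If the origin is unstable, there are a ball $\bar B(0,\delta)\subset B$ and solutions $x_k:[-T_k,0]\to\bar B(0,\delta)$ with $x_k(-T_k)\to0$ and $|x_k(0)|=\delta$. Extend $x_k$ by a constant to the left. By the Arzel\`a--Ascoli theorem and $X(0)=0$, a subsequence converges locally uniformly to a solution on $(-\infty,0]$. This solution is non-zero. It lies in $M_0$ because $V(x_k(t))\le V(x_k(-T_k))\to0$. This contradicts the choice of $B$.

Now let a solution remain in $B$ for $t\ge0$, and let $c$ be the limit of $V$ along it. Each of its limit points lies on a solution $\R\to B$ with $V\equiv c$, obtained as a limit of time translates. By assumption $c=0$. That solution therefore lies in $B\cap M_0$, and so is zero.
\end{proof}

\subsection{The lifting criterion}
\begin{proof}[Proof of Theorem~\ref{t:lift}]
\emph{Necessity.} Let $\alpha$ be a stabilizer. Along a closed-loop solution from a point $x\notin M_0$ near the origin, $V(x(T))<V(x)$ for some $T$. This remains true if the input is replaced by a sufficiently good polynomial approximation on $[0,T]$. Then $V(x(t))$ is analytic and non-constant, so $\Sigma$ is detectable.

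By \eqref{e:eq}, $\sigma=u_e-\alpha$ has no zero on $E\setminus\{0\}$ near the origin. We show that $\sigma|_{E_0}$ has local degree $\pm1$. The function $\tilde\alpha(y)=\alpha(y,0)$ stabilizes $\tilde\Sigma$. Consider
\[
\Phi(y,u)=\bigl(G(y,u),\,u-\tilde\alpha(y)\bigr).
\]
In the topological coordinates $y$ and $v=u-\tilde\alpha(y)$, the homotopy $(G(y,\tilde\alpha(y)+tv),v)$ vanishes only at the origin. Hence $\Phi$ has local degree $\pm1$.

Since $G$ is a submersion, there are also coordinates $(e,\xi)\in\R^p\times\R^m$ in which $\Phi=(e,\chi(e,\xi))$. The homotopy $(e,\chi(te,\xi))$ shows that $\chi(0,\cdot)$ has local degree $\pm1$. Under the identification of $G^{-1}(0)$ with $E_0$, this map is $\sigma|_{E_0}$.

Thus, on a small sphere, $\sigma/|\sigma|:L\to S^{m-1}$ restricts to a homotopy equivalence on $L_0$. By (H1), $\kappa(\Sigma)=0$.

\emph{Sufficiency.} Let $r$ be as in \eqref{e:r}. Let $\tilde\alpha$ be any stabilizer of $\tilde\Sigma$; one exists because the linearization is stabilizable. Define
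\[
\alpha=\tilde\alpha\ \text{ on }M_0,\qquad\alpha=u_e+(\tilde\alpha-u_e)\circ r\ \text{ on }E.
\]
The definitions agree on $E_0$, and Tietze's theorem extends $\alpha$ to a small open ball $B$. The function $\tilde\alpha-u_e$ does not vanish on $E_0\setminus\{0\}$. So by \eqref{e:eq} the origin is the only zero of $F(x,\alpha(x))$.

Apply Lemma~\ref{l:pert} on $O=B\setminus M_0$ with $a=-f_0V$ and $\varepsilon=|z|$. Its hypothesis follows from detectability and analyticity, since $\dot V=-a$ for every input. The resulting $\beta$ extends continuously to $B$ with value $\tilde\alpha$ on $M_0$. It is a stabilizer by Lemma~\ref{l:las}.
\end{proof}

\subsection{Products}
\begin{proposition}\label{p:join}
Let $\Sigma_1,\dots,\Sigma_N$ be detectable semi-active systems, where $\Sigma_j$ has $m_j$ inputs and suspension number $\kappa_j$.
\begin{enumerate}
\item If their product is stabilizable, then $\kappa_j\le\sum_{i\ne j}m_i$ for every $j$.
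\item If $\kappa_j\le N-1+\sum_{i<j}(m_i-1)$ for every $j$, then their product is stabilizable.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $(L_j,L_{j,0})$ be links. By Theorem~\ref{t:lift} and Proposition~\ref{p:prod}, the product is stabilizable exactly when $L_1*\dots*L_N$ retracts onto $L_{1,0}*\dots*L_{N,0}$.

For part 1, restrict such a retraction to the join of $L_j$ with the spheres $L_{i,0}$, $i\ne j$. The join of these spheres is a sphere of dimension $\sum_{i\ne j}m_i-1$, so \eqref{e:kappa} applies.

For part 2, put
\[
R_j=S^{N-1}\wedge L_{1,0}\wedge\dots\wedge L_{j,0}\wedge L_{j+1}\wedge\dots\wedge L_N,\qquad0\le j\le N.
\]
In $R_{j-1}$, the factors preceding $L_j$ form a sphere of dimension $N-1+\sum_{i<j}(m_i-1)\ge\kappa_j$. Take the retraction supplied by the definition of $\kappa_j$ and smash it with the identity of the later factors. This retracts $R_{j-1}$ onto $R_j$. Hence $(R_0,R_N)$ retracts, and by (H1) and (H2) so does the pair of joins.
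\end{proof}

The sphere $S^{N-1}$ in this proof records the relative sizes of the $N$ subsystems. It plays the part of a memory, and is available again after each use.

\begin{proof}[Proof of Theorem~\ref{t:pow}]
By Theorem~\ref{t:lift}, Proposition~\ref{p:prod} and \eqref{e:kappa}, the system $\Sigma\times I^k$ is stabilizable exactly when $\Sigma$ is detectable and $\kappa\le k$. With Lemma~\ref{l:dyn}, this proves that statements 1 and 2 are equivalent and identifies the least fibre dimension. Clearly 4 implies 3, and 3 implies 1. From now on assume statement 2.

By Proposition~\ref{p:join}, $\Sigma^N$ is stabilizable if $N\ge\kappa+1$, and only if $\kappa\le(N-1)m$. Suppose $\Sigma^N$ is stabilizable. The join of $N+1$ copies of $L$ then retracts onto $S^{Nm-1}*L$. This in turn retracts onto $S^{Nm-1}*L_0$, because $\kappa\le Nm$. So $\Sigma^{N+1}$ is stabilizable. This proves that $\nu$ exists and satisfies the bounds in \eqref{e:bounds}.

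Since $\kappa$ is finite, the restriction $\tilde H^{m-1}(L;\Z)\to\tilde H^{m-1}(L_0;\Z)$ is onto. If $m=1$, the two points of $L_0$ therefore lie in different components of $L$. If $m=2$, a class restricting to a generator is represented by a map $L\to S^1$. In both cases $\kappa=0$.

Let $m\ge3$. If $p=n$, then $L=L_0$ and $\kappa=0$. Otherwise $f_0V$ is not identically zero, by detectability, and it vanishes on $E$. Hence $\dim L\le n-2$. For every $k\ge\max(0,n-2m+1)$ we then have
\[
\dim(S^k\wedge L)\le k+n-2\le2(k+m-1)-1.
\]
By repeated use of (H3), a retraction of a high suspension of $L$ is homotopic to a suspension of a map $S^k\wedge L\to S^{k+m-1}$. This map has degree one on $S^k\wedge L_0$, so $\kappa\le k$ by (H1).

This completes \eqref{e:bounds}. It follows that $\nu\le n$, which is statement 4, and that $\kappa=0$ when $n<2m$.
\end{proof}

\subsection{Systems with a prescribed link}
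Let $h\ge0$ be a homogeneous polynomial on $\R^d$ such that $A=\{q\in S^{d-1}:h(q)=0\}$ is non-empty. Let $b:\R^d\to\R^m$, $m\ge2$, be a homogeneous polynomial map of degree $\delta\ge1$ with no zero on $A$. Put $\bar b=b/|b|:A\to S^{m-1}$. With $z=(s,q)\in\R\times\R^d$, consider
\begin{equation}\label{e:model}
\dot y=u,\qquad\dot z=-a(y,z)\,z,\qquad a=|sy-b(q)|^2+h(q).
\end{equation}

\begin{proposition}\label{p:real}
The system \eqref{e:model} is semi-active and detectable. Its suspension number is the least $k$ for which the $k$-fold suspension of $\bar b$ is null-homotopic, and is $\infty$ if there is none.
\end{proposition}
\begin{proof}
The system is semi-active with $V=|z|^2$. Apply a constant input $\omega\ne0$ from a point with $z\ne0$. If $V$ were constant, then $a$ would vanish along the trajectory and $z$ would be constant. So $h(q)=0$ and $s(y+t\omega)=b(q)$ for all small $t$. This forces $s=0$ and then $q=0$, a contradiction. Hence the system is detectable.

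We have $E=\{h(q)=0,\ sy=b(q)\}$ and $E_0=M_0$. Both sets are invariant under the dilations $(y,s,q)\mapsto(t^{\delta/2}y,t^{\delta/2}s,tq)$, $t>0$. Each non-zero orbit in $E$ meets the compact set $L=E\cap\{|y|^2+s^2=1\}$ exactly once. So $L$, with $L_0=L\cap\{s=0\}=S^{m-1}$, is a link. The map
\[
(\theta,\varphi)\longmapsto\Bigl(\cos\varphi\;\bar b(\theta),\ \sin\varphi,\ \Bigl(\frac{\sin\varphi\cos\varphi}{|b(\theta)|}\Bigr)^{1/\delta}\theta\Bigr),\qquad\theta\in A,\quad0\le\varphi\le\frac\pi2,
\]
together with the inclusion of $L_0$, identifies $L\cap\{s\ge0\}$ with the mapping cone of $\bar b$. Likewise $L\cap\{s\le0\}$ is the mapping cone of $-\bar b$.

Therefore $S^{k-1}*L$ is the sphere $S^{k-1}*L_0$ with two cones attached, along the $k$-fold suspensions of $\bar b$ and $-\bar b$. It retracts onto that sphere exactly when both attaching maps are null-homotopic. They differ by a homeomorphism of the sphere, so \eqref{e:kappa} gives the result.
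\end{proof}

\begin{lemma}\label{l:quad}
Let $\gamma:X\to S^{m-1}$, $m\ge2$, be a map from a non-empty finite complex. There are $h$ of degree four and $b$ of degree two as above such that, for every $k$, the $k$-fold suspension of $\bar b$ is null-homotopic if and only if that of $\gamma$ is.
\end{lemma}
\begin{proof}
Up to homotopy equivalence $X$ is a simplicial complex. After barycentric subdivisions we may assume that the image under $\gamma$ of each simplex has diameter less than $1$, and that pairwise adjacent vertices always span a simplex. Let the vertices be $v_1,\dots,v_d$, and put
\[
h(q)=\sum_{\substack{i<j\\ v_i,v_j\text{ not adjacent}}}q_i^2q_j^2,\qquad b(q)=\sum_iq_i^2\,\gamma(v_i).
\]
Then $A$ consists of the unit vectors whose support spans a simplex. The map $\pi:A\to X$, $\pi(q)=\sum q_i^2v_i$, has the section $\iota(\sum t_iv_i)=(\sqrt{t_i})_i$. On $A$ we have $|b-\gamma\circ\pi|<1$. Hence $b$ has no zero on $A$, $\bar b\simeq\gamma\circ\pi$ and $\gamma\simeq\bar b\circ\iota$. The claim follows.
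\end{proof}

We need maps into one fixed sphere that become trivial only after many suspensions. Long-lived unstable classes are familiar in homotopy theory (see \cite{Gr}), and we claim no novelty for the next lemma. We include a proof from (H4).

\begin{lemma}\label{l:long}
For every $k\ge0$ there is a map $\gamma$ from a finite complex to $S^3$ whose $k$-fold suspension is not null-homotopic, while some higher suspension is.
\end{lemma}
\begin{proof}
Let $Y_l=\Omega^lS^{l+2}$, $l\ge1$. By (H4), its integral homology is $\Z,0,\Z$ in degrees $2,3,4$. Let $e_l$ and $c_l$ generate $H^2(Y_l;\Z)$ and $H^4(Y_l;\Z)$. By Freudenthal's theorem the suspension map $Y_1\to Y_l$ is $4$-connected. It is therefore onto on $H_4$, and so an isomorphism on $H^2$ and $H^4$. The cohomology of $Y_1=\Omega S^3$ is a divided power algebra \cite{Ha}. With a suitable sign for $c_l$ we obtain
\begin{equation}\label{e:div}
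e_l^2=2c_l.
\end{equation}

Let $t$ generate $H^1(\R P^{l+1};\Z/2)$. Under (H4), the mod $2$ reduction $\bar c_l$ is the double suspension of $t^2$. For $j\ge2$ the Steenrod operation $\Theta=Sq^{2^{j-1}}\cdots Sq^4Sq^2$ sends $t^2$ to $t^{2^j}$. Steenrod operations commute with stable maps, so
\begin{equation}\label{e:sq}
\Theta\bar c_l\ne0\iff2^j\le l+1.
\end{equation}

Fix $j$ with $2^j>k+2$ and put $l=2^j$. The space $Y_l$ is simply connected with finitely generated homology groups. It therefore has a CW model with finite skeleta and with $2$-skeleton $S^2$ \cite[Proposition 4C.1]{Ha}. Let $W$ be the $(l+2)$-skeleton. Then $H^4(W;\Z)=\Z c_l$, and the class $\Theta\bar c_l$, which has degree $l+2$, remains non-zero on $W$.

The adjoint $S^l\wedge W\to S^{l+2}$ of the map $W\to Y_l$ shows, by (H1), that $(S^l\wedge W,S^{l+2})$ retracts. Suppose that $(S^{k+1}\wedge W,S^{k+3})$ also retracts. The adjoint of a retraction is a map $g:W\to Y_{k+1}$ with $g^*e_{k+1}=\pm e_l$. By \eqref{e:div}, $g^*c_{k+1}=c_l$. But $\Theta\bar c_{k+1}=0$ by \eqref{e:sq}, so $\Theta\bar c_l=0$ on $W$. This is a contradiction.

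Finally let $\gamma:W\cup CS^2\to S^3$ be the map that collapses $W$. By exactness of the Puppe sequence, its $i$-fold suspension is null-homotopic exactly when the identity of $S^{i+3}$ extends over $S^{i+1}\wedge W$. This fails for $i=k$ and holds for $i=l-1$.
\end{proof}

\subsection{The examples}
\begin{proof}[Proof of Theorem~\ref{t:ex}, parts 1 and 2]
The system \eqref{e:quat} is \eqref{e:model} with $h=0$ and $A=S^3$. Here $\bar b$ is the degree two map $q\mapsto q^2$ followed by the Hopf map $q\mapsto q\,\mathbf i\,\bar q$. It represents twice a generator of $\pi_3(S^2)=\Z$, and its suspension vanishes in $\pi_4(S^3)=\Z/2$. So $\kappa=1$, and $\nu=2$ by \eqref{e:bounds}.

Now fix $N\ge2$. By Lemmas~\ref{l:quad} and~\ref{l:long} and Proposition~\ref{p:real}, there is a system $\Sigma'$ of the form \eqref{e:model} with four inputs, a quartic form $a$, and suspension number $\kappa'$ satisfying $5N^2\le\kappa'<\infty$. Put $\mu=\lceil\kappa'/N\rceil$ and $\Sigma=\Sigma'\times I^\mu$. This system has the form \eqref{e:flat}.

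Regard $\Sigma^N=I^{N\mu}\times(\Sigma')^N$ as a product of $N+1$ factors, with $I^{N\mu}$ first. Since $\kappa'\le N+N\mu-1$, it is stabilizable by Proposition~\ref{p:join}(2). On the other hand,
\[
(N-1)\mu+4(N-2)\le\kappa'-\frac{\kappa'}{N}+5N-9<\kappa' .
\]
So $\Sigma^{N-1}=I^{(N-1)\mu}\times(\Sigma')^{N-1}$ is not stabilizable, by Proposition~\ref{p:join}(1). Hence $\nu(\Sigma)=N$.

It remains to make the stabilizers of the powers smooth. Using a strict Lyapunov function, approximate a stabilizer by a stabilizer $\beta$ that is smooth off the origin. Choose a smooth function $\lambda$, positive off the origin, that vanishes there so rapidly that $\lambda\beta$ is smooth.

Replacing $\beta$ by $\lambda\beta$ multiplies the closed-loop field by $\lambda$ at all points where the drift vanishes. These points include $M_0$, so the origin stays asymptotically stable on $M_0$. They also include every solution along which $V$ is constant. Such a solution, if defined on $\R$ and contained in a small closed ball with $V>0$, would be a reparametrized solution of the old closed loop that does not tend to the origin. This is impossible, so $\lambda\beta$ is a stabilizer by Lemma~\ref{l:las}.
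\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:ex}, part 3]
Take the system $\Sigma$ just constructed. In \eqref{e:curved}, repeated brackets of $\partial_{y_1}$ with $\partial_{y_2}+\sum y_1^i\partial_{z_i}$ span all the $\partial_{z_i}$. So the control vector fields are bracket generating.

Fix $j$, and now let $x=(y,z)$ denote the state of all $j$ copies. Then $\Sigma_c^j$ reads
\[
\dot y=u,\qquad\dot z=-D(x)z+\Gamma(y)u.
\]
Here $D$ is diagonal with non-negative quartic forms as entries, and $\Gamma(0)=0$. Deleting $\Gamma$ gives $\Sigma^j$, whose set $E=\{D(x)z=0\}$ is a cone. By Theorem~\ref{t:lift}, it suffices to show that $\Sigma_c^j$ is stabilizable exactly when $\kappa(\Sigma^j)=0$.

Let $\alpha$ stabilize $\Sigma_c^j$. Then $\alpha$ has no zero on $E\setminus\{0\}$ near the origin. Hence for $0\le t\le1$ the fields
\[
(\alpha,\,-Dz+t\,\Gamma\alpha),\qquad(\alpha,\,-(1-t)Dz-tz),\qquad(\alpha(y,tz),\,-z)
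\]
vanish only at the origin. They join the closed loop to $(\alpha(y,0),-z)$, so $\alpha|_{M_0}$ has local degree $\pm1$. Applying (H1) to $\alpha/|\alpha|$ on a small link gives $\kappa(\Sigma^j)=0$.

Conversely let $\kappa(\Sigma^j)=0$, and let $r:L\to L_0$ be a retraction of the link in the unit sphere. Here $L_0$ is the unit sphere of the $y$-space. Extend $-r$ to a continuous function $v_0$ of $x\ne0$ that is positively homogeneous of degree zero. On $\{z\ne0\}$ consider the analytic system with input $v$,
\begin{equation}\label{e:hom}
\dot y=|x|\,v,\qquad\dot z=-|x|^{-4}D(x)z .
\end{equation}
The system, the feedback $v_0$ and the functions $a_*=|x|^{-6}z^TD(x)z$ and $\varepsilon=|z|/|x|$ are invariant under $x\mapsto2x$. They therefore descend to the manifold $O=\{z\ne0\}/(x\sim2x)$.

The feedback $v_0$ gives a field without zeros on $O$. Under the constant input $(1,\dots,1)$ the function $a_*$ vanishes identically on no trajectory, by the argument for detectability in Proposition~\ref{p:real}. So Lemma~\ref{l:pert} applies on $O$. It gives a bounded feedback $v$ with $v(2x)=v(x)$, which extends continuously to $M_0\setminus\{0\}$ by $-y/|y|$.

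Let $X$ be the resulting closed loop \eqref{e:hom}, with $X(0)=0$. It is continuous and satisfies $X(2x)=2X(x)$ and $|X(x)|\le C|x|$. On $M_0$ it is $\dot y=-y$. By Lemma~\ref{l:las} the origin is asymptotically stable. By uniform attraction and scaling, there is $T$ such that every solution with $|x(0)|\le1$ has $|x(T)|\le1/4$.

Put $X'=X+(0,\,|x|\,\Gamma(y)v(x))$, so that $X'-X=O(|x|^2)$. For all large $i$, every solution of $X'$ with $|x(0)|\le2^{-i}$ satisfies $|x(T)|\le2^{-i-1}$. Otherwise the rescaled solutions $2^ix(t)$, which are bounded on $[0,T]$ by Gronwall's inequality, would have a subsequence converging to a solution of $X$ with $|x(0)|\le1$ and $|x(T)|\ge1/2$. Iterating this estimate, with the Gronwall bound at intermediate times, shows that the origin is asymptotically stable for $X'$.

A strict Lyapunov function for $X'$ is also one for $|x|^4X'$. The latter is the closed loop of $\Sigma_c^j$ under the continuous feedback $u=|x|^5v(x)$.
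\end{proof}

\section{Conclusion}\label{s:conc}
Local stabilizability by continuous static feedback does not descend even from a power of a system to the system itself, and the first stabilizable power can have any exponent. For semi-active systems, detectability and the suspension number of the equilibrium set decide both lifting and descent, and powers detect every failure of descent.

Two questions remain. We do not know whether the second part of Problem~\ref{prob} has a positive answer for all control-affine systems with independent control vector fields, since our proof uses the monotonicity of $V$ to exclude recurrent motions. Nor do we know how to compute $\nu$, in general, within the bounds \eqref{e:bounds}.

\end{document}
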